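\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Simultaneous Delay Bounds in Homogeneous Peer-to-Peer Chunk-based Streaming Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Which delays can a chunk-based streaming system guarantee to all of
its peers at once? We study homogeneous, upload-limited,
store-and-forward systems without propagation delays, where each node
uploads at $U\ge1$ times the stream rate to at most $k$ neighbors.
Bianchi et al.\ bounded the number $N(t)$ of peers that obtain every
chunk within $t$ chunk transmission times by a sum $\Nb(t)$ of
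$k$-step Fibonacci numbers. We prove the stronger inequality
$N(t)+\sum_{i\ge1}w_iN(t-i)\le\Nb(t)$, whose explicit weights grow
exponentially when $U<k$. It holds for real $U$, and under any network
code with chunk-size blocks and a content-independent schedule. For
$U<k$ it forces $\sum_tN(t)/\Nb(t)<\infty$, so no system stays within
a constant factor of the Fibonacci bound as $t$ grows. For integers
$U<k$ we also prove a converse: any integer deadlines that satisfy the
inequality can be met, up to two chunk transmission times, by plain
forwarding on a suitable overlay without helper nodes.
\end{abstract}

\section{Introduction}
\label{s:intro}

A peer-to-peer (P2P) live streaming system relies on its viewers to
relay the stream. In a {\em chunk-based} system the stream is cut into
pieces, and a peer must hold a whole piece before passing it on. When
the pieces are large, delay is governed by two resources: the upload
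capacity $U$ of a node, relative to the stream rate, and the number
$k$ of neighbors that it may feed.

The reference result for this setting is due to Bianchi, Blefari
Melazzi, Bracciale, Lo Piccolo and Salsano \cite{bianchi,streamline}.
Call a {\em slot} the time needed to upload one chunk at full
capacity. Their {\em stream diffusion metric} $N(t)$ counts the peers
that obtain every chunk within $t$ slots of its generation. For
integer $U$ and systems that forward chunks unchanged, they show that
$N(t)\le\Nb(t)$, where $\Nb(t)$ is a sum of $k$-step Fibonacci
numbers. For $k$ a multiple of $U$, they also describe overlays that
serve a network of $\Nb(t)$ peers within a given deadline $t$.

That result treats each deadline separately. A system, however, has a
whole curve $N(\cdot)$, which records the delays of all its peers.
Which curves are possible? Can one system follow $\Nb(t)$ for all $t$?
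Does it help if the peers combine chunks instead of just forwarding
them?

We answer these questions in the homogeneous model of \cite{bianchi},
where upload capacity is the only bottleneck and the overlay is ours
to design.
\begin{itemize}
\item Theorem \ref{th:bound} strengthens the Fibonacci bound to
\[ N(t)+\sum_{i\ge1}w_iN(t-i)\le\Nb(t), \]
with weights that grow exponentially whenever $U<k$. It holds for all
real $U\ge1$, and also under network coding with chunk-size blocks and
a content-independent schedule. For integer $U\le k$, one system meets
it with equality at every $t$.
\item Theorem \ref{th:attain} shows that, for integers $U<k$, this
inequality is the only obstruction, up to two slots. If it is
satisfied by a finite or infinite list of integer deadlines, one per
peer, then plain forwarding serves every peer at most two slots late.
The constant does not depend on $U$, $k$ or the network size.
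\item Corollaries \ref{c:kraft} and \ref{c:growth} determine the
possible growth of $N(t)$ for all real $1\le U<k$. A target curve
$G(t)$ can be reached up to a constant time shift if and only if
$\sum_tG(t)/\Nb(t)<\infty$. In particular, $N(t)=o(\Nb(t))$ in every
system.
\end{itemize}

Section \ref{s:moti} explains why different deadlines compete. Section
\ref{s:bound} proves the bound, and Section \ref{s:algo} builds the
overlays that approach it. Section \ref{s:perfo} quantifies the
improvement, Section \ref{s:related} discusses earlier work, and
Section \ref{s:conclu} concludes.

\section{Motivation}
\label{s:moti}

This section is informal, and the proofs do not depend on it.

\subsection{Delay with a single deadline}

A chunk spreads fastest when each peer that obtains it serves $k$ new
peers in the next $k$ slots. This gives the Fibonacci recurrence. A
peer can upload only $U$ copies per chunk on average, so when $U<k$ it
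can play this role for only some of the chunks. The remedy of
\cite{bianchi} is to alternate among several trees. A peer that is
close to the source in one tree is a leaf in the others, where it is
served at the last moment. If there is only one deadline, this costs
nothing.

\subsection{Delay with several deadlines}

Suppose now that some peer must receive {\em every} chunk early. It
then sits close to the source in every tree, but it still has only $U$
children on average. The other $k-U$ subtrees are lost, and their size
grows exponentially with time. Each early peer therefore reduces the
audience that can be reached at all sufficiently late deadlines.

For instance, let $U=1$ and $k=2$, so that $\Nb(1)=1$, $\Nb(2)=2$ and
$\Nb(3)=4$. If one peer has delay $1$, it takes the whole capacity of
the source and becomes the source for everybody else. Then
$N(3)\le1+\Nb(2)=3$.

This effect is invisible if one counts the peers reached by each chunk
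separately. That count equals $\Nb(t)$ at every level of the trees in
\cite[Sec.~IV-B]{bianchi}. The set of peers reached changes from tree
to tree, however, while $N(t)$ counts only the peers that belong to
all these sets. The two quantities agree at the final deadline, but
they can be far apart before it.

\section{Stream diffusion metric: a bound across all deadlines}
\label{s:bound}

A system has a source $s$ and a finite or countable set of peers. Fix
a real $U\ge1$ and an integer $k\ge2$, and measure time in slots,
starting from $0$. Chunk $c=0,1,2,\dots$ consists of $C$ bits and
appears at the source at time $cU$. Each node, including the source,
sends to at most $k$ distinct nodes during the whole stream.

Data travel in {\em blocks} of $C$ bits, and a block is usable only
once its transmission is complete. In any time interval of length
$\ell$, a node can both start and complete at most $\ell$
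transmissions. This covers serial and parallel uploading alike.
Download capacity is unlimited and propagation delay is zero.

In a {\em forwarding} system, each block is a chunk that the sender
holds when the transmission starts. In a {\em coded} system, it is an
arbitrary function of what the sender holds at that time. In both
cases the schedule, that is, who transmits to whom and when, does not
depend on the contents of the chunks. Forwarding is a special case of
coding.

The {\em delay} $D(p)$ of peer $p$ is the least $d\le\infty$ such
that, for every $c$, the blocks received by $p$ up to time $cU+d$
determine chunk $c$. It is infinite if no finite $d$ works, so nodes
that act only as relays are allowed. As in \cite{bianchi}, put
\[ N(t)=|\{p: D(p)\le t\}|. \]
At time $\tau$, only the finitely many nodes within $\tau$ hops of the
source hold anything that depends on the chunks. Hence $N(t)$ is
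finite, and it vanishes for $t<1$.

\subsection{The weighted bound on $N(t)$}

The $k$-step Fibonacci numbers are $F_k(i)=0$ for $i\le0$, $F_k(1)=1$,
and $F_k(i)=\sum_{j=1}^kF_k(i-j)$ for $i\ge2$. Their partial sums are
$S_k(t)=\sum_{i\le t}F_k(i)$. For $1\le j\le k$ let
\[ \alpha_j=\min\{1,\max\{0,U-j+1\}\}, \]
and define
\begin{align}
\Nb(t)&=\sum_{j=1}^k\alpha_j\,S_k(\lfloor t\rfloor-j+1),\\
w_i&=\sum_{j=1}^k(1-\alpha_j)\,F_k(i-j+1).
\end{align}

\begin{theorem}
\label{th:bound}
In every forwarding or coded system with real upload capacity $U\ge1$
and at most $k$ neighbors per node, and for every real $t\ge0$,
\begin{equation}
N(t)+\sum_{i\ge1}w_i\,N(t-i)\le\Nb(t).
\label{e:main}
\end{equation}
\end{theorem}

For integer $U\le k$ and integer $t$, the right side is
$\sum_{j=1}^US_k(t-j+1)$ and $w_i=\sum_{j=U+1}^kF_k(i-j+1)$. Deleting
the sum on the left of (\ref{e:main}) then gives
\cite[Theorem~1]{bianchi}. The weights all vanish only when $U\ge k$.

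A coded block need not belong to any one chunk, so the proof measures
information instead of counting copies. Fix $n\ge1$. Let the chunks
$X_0,\dots,X_{n-1}$ be independent and uniform, let all later chunks
be zero, and measure entropy in units of $C$ bits. Write
$X_{<c}=(X_0,\dots,X_{c-1})$.

For a link $e$, let $Y_e(\tau)$ list the blocks completed on $e$ by
time $\tau$. For a peer $p$, let $Y_p(\tau)$ collect these lists over
the links into $p$. Let $Y_s(\tau)$ list the chunks generated by time
$\tau$. For a node or link $y$ and a real $u$, define
\[ J_u(y)=\frac1n\sum_{c=0}^{n-1}I\big(X_c;Y_y(cU+u)\mid X_{<c}\big). \]
This is a normalized directed information \cite{massey}. It is
nonnegative and nondecreasing in $u$. Set $D(s)=0$. Then every node
$v$ satisfies
\begin{equation}
J_u(v)=0\ \text{ if }u<0,\qquad J_u(v)=1\ \text{ if }u\ge D(v),
\label{e:ends}
\end{equation}
since all data held before time $cU$ are functions of $X_{<c}$. For
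fixed $n$ and $u$, only finitely many of the $J_u(y)$ are nonzero.

\begin{lemma}
\label{l:info}
For every $u\ge0$, peer $p$ and node $v$,
\begin{align}
J_u(p)&\le\sum_{e\text{ into }p}J_u(e),\label{e:in}\\
\sum_{e\text{ out of }v}J_u(e)&\le\sum_{j=1}^kJ_{u-j}(v),\label{e:deg}\\
\sum_{e\text{ out of }v}J_u(e)&\le U+u/n.\label{e:cap}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $y$, write $Z_c=Y_y(cU+u)$ for $c\ge0$, and let $Z_{-1}$ be empty.
Since $Z_c$ determines $Z_{c-1}$,
\begin{multline*}
I(X_c;Z_c\mid X_{<c})=H(Z_c\mid Z_{c-1},X_{<c})\\
+H(Z_{c-1}\mid X_{<c})-H(Z_c\mid X_{<c+1}).
\end{multline*}
The last two terms telescope, and $H(Z_{n-1}\mid X_{<n})=0$. Therefore
\begin{equation}
nJ_u(y)=\sum_{c=0}^{n-1}H(Z_c\mid Z_{c-1},X_{<c}).
\label{e:causal}
\end{equation}
For $y=p$, the variable $Z_c$ is the tuple of the corresponding
variables of the incoming links. Entropy is subadditive, and removing
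conditions cannot decrease it. So each term of (\ref{e:causal}) for
$p$ is at most the sum of the terms for these links. This proves
(\ref{e:in}).

For a link $e$, (\ref{e:causal}) and the chain rule give
$nJ_u(e)\le H(Z_{n-1})$. This is at most the number of blocks
completed on $e$ by time $nU+u$. Node $v$ completes at most $nU+u$
transmissions by then, which proves (\ref{e:cap}).

For (\ref{e:deg}), fix $c$ and put $\tau=cU+u$. Consider the links out
of $v$ that have completed a block by time $\tau$; there are at most
$k$. On each, take the latest start time of such a block. Number the
links $e_1,e_2,\dots$ so that these times satisfy
$\sigma_1\ge\sigma_2\ge\cdots$. At least $j$ transmissions of $v$ lie
within $[\sigma_j,\tau]$, so $\sigma_j\le\tau-j$. Thus $Y_{e_j}(\tau)$
is a function of $Y_v(\tau-j)$, and
\[ I(X_c;Y_{e_j}(\tau)\mid X_{<c})\le I(X_c;Y_v(\tau-j)\mid X_{<c}). \]
Sum over $j$ and average over $c$.
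\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:bound}]
We claim that, for every node $v$ and every $u\ge0$,
\begin{multline}
\sum_{e\text{ out of }v}J_u(e)\le\frac un\,\ind{D(v)\le u}\\
+\sum_{j=1}^k\Big[J_{u-j}(v)-(1-\alpha_j)\ind{D(v)\le u-j}\Big].
\label{e:node}
\end{multline}
Let $q$ be the number of $j\in\{1,\dots,k\}$ with $D(v)\le u-j$. If
$q\le U$, then $\alpha_j=1$ for all $j\le q$. Nothing is subtracted,
and (\ref{e:node}) follows from (\ref{e:deg}). If $q>U$, then by
(\ref{e:ends}) the sum over $j$ is at least
$\alpha_1+\dots+\alpha_q=U$, and (\ref{e:node}) follows from
(\ref{e:cap}).

Let $M(u)=\sum_pJ_u(p)$, the sum being over the peers. By
(\ref{e:ends}), $M(u)\ge N(u)$, and $M(u)=0$ for $u<0$. For the
source, the sum over $j$ in (\ref{e:node}) equals
$\sum_j\alpha_j\ind{u\ge j}$. Adding (\ref{e:node}) over all nodes and
using (\ref{e:in}), we get
\begin{multline*}
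M(u)-\sum_{j=1}^kM(u-j)+\sum_{j=1}^k(1-\alpha_j)N(u-j)\\
\le\sum_{j=1}^k\alpha_j\ind{u\ge j}+\frac un\,(N(u)+1).
\end{multline*}
Take $u=t-i$, multiply by $F_k(i+1)$, and sum over the integers
$0\le i\le t$. The Fibonacci recurrence cancels every value of $M$
except $M(t)$. The coefficient of $N(t-l)$ is $w_l$, and the source
terms add up to $\Nb(t)$. Hence
\begin{equation}
M(t)+\sum_{l\ge1}w_lN(t-l)\le\Nb(t)+O(1/n).
\label{e:M}
\end{equation}
Now use $M(t)\ge N(t)$ and let $n\to\infty$ with $t$ fixed.
\end{IEEEproof}

\subsection{Asymptotic form of the bound}

For a sequence $f$ write $\hat f=\sum_{t\ge0}f(t)z^t$, and let
$\preceq$ denote coefficientwise inequality. Put
$A=\sum_{j=1}^k\alpha_jz^j$ and $K=\sum_{j=1}^kz^j$. Then
$\hat F_k=z/(1-K)$, and
\begin{equation}
W:=1+\sum_{i\ge1}w_iz^i=1+\frac{K-A}{1-K}=\frac{1-A}{1-K}.
\label{e:W}
\end{equation}

A {\em profile} is a nondecreasing function
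$G:\mathbb{Z}\to\mathbb{Z}$ with $G(t)=0$ for $t\le0$. It describes a
list of deadlines in which $g(t)=G(t)-G(t-1)$ peers have deadline $t$.
We call $G$ {\em admissible} if it satisfies (\ref{e:main}), in place
of $N$, at every integer $t\ge0$. Equivalently,
\begin{equation}
\frac{\hat g\,W}{1-z}\preceq\frac{A}{(1-z)(1-K)}.
\label{e:adm}
\end{equation}
In any system, the profile
\begin{equation}
G(t)=|\{p:\lfloor D(p)\rfloor\le t\}|
\label{e:floor}
\end{equation}
is admissible. To see this, let the real argument in (\ref{e:main})
increase to $t+1$.

Let $\phi_k>1$ be defined by $K(1/\phi_k)=1$. The sequences $F_k(t)$
and $\phi_k^t$ are positive for $t\ge1$ and obey the same recurrence.
So $F_k(t)$ and $\Nb(t)$ are $\Theta(\phi_k^t)$ for $t\ge1$.

\begin{corollary}
\label{c:kraft}
Let $1\le U<k$, and put $\rho=A(1/\phi_k)<1$. Every forwarding or
coded system satisfies
\begin{equation}
\sum_p\phi_k^{-\lfloor D(p)\rfloor}\le\frac{\rho}{1-\rho},
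\label{e:kraft}
\end{equation}
where peers of infinite delay contribute zero. Consequently,
$\sum_{t=1}^\infty N(t)/\Nb(t)$ is at most a constant that depends
only on $U$ and $k$.
\end{corollary}

\begin{IEEEproof}
Take $G$ as in (\ref{e:floor}) and evaluate (\ref{e:adm}) at
$0<z<1/\phi_k$. This gives $\hat g(z)\le A(z)/(1-A(z))$, and
(\ref{e:kraft}) follows as $z$ increases to $1/\phi_k$. The last claim
follows from $N(t)\le G(t)$ and $\hat G=\hat g/(1-z)$.
\end{IEEEproof}

Since $\phi_k\to2$ as $k\to\infty$, a finite network with integer $U$
and no limit on the number of neighbors satisfies
$\sum_p2^{-\lfloor D(p)\rfloor}\le2^U-1$.

\section{Attaining the bound within two slots}
\label{s:algo}

Let $U\le k$ be an integer, and consider the infinite single tree of
\cite[Sec.~IV-A]{bianchi}, in which every node sends each chunk to the
same $U$ children in turn. Its delays have generating function
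$\hat g=A/(1-A)$. It therefore gives equality in (\ref{e:main}) for
every $t$, and in (\ref{e:kraft}) when $U<k$. In particular, none of
the weights $w_i$ can be increased. The next theorem deals with all
the other admissible profiles.

\begin{theorem}
\label{th:attain}
Let $1\le U<k$ be integers, let $G$ be a nonzero admissible profile,
and let $P=\sup_tG(t)\le\infty$. There is a forwarding system with
exactly $P$ peers, all of finite delay, such that
\[ N(t+2)\ge G(t)\quad\text{for every integer }t. \]
\end{theorem}

Match the peers to the deadlines in increasing order of both. Then
every peer is served at most two slots after its own deadline.
Applying this to (\ref{e:floor}) bounds the benefit of coding, for
integers $U<k$. Given a coded system, its peers of finite delay can be
rearranged into a forwarding system, on a new overlay, in which each
$p$ has delay at most $\lfloor D(p)\rfloor+2$.

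We first build one tree of positions, which all chunks will follow. We
then place the peers in it, in three separate cases.

\subsection{The tree of positions}
\label{ss:tree}

Every position has an integer {\em level} and is either {\em private}
or {\em shared}. The root is private and has level $0$. A private
position has $U$ children and a shared position has $k$. The children
have {\em ranks} $1,2,\dots$, and the child of rank $j$ lies $j$
levels after its parent.

The types are decided level by level. A child of rank at least $2$ of
a private position is private, and we call it {\em tied}. Of the other
positions of level $t\ge1$, we make $g(t-2)$ private and call them
{\em reserved}. The rest are shared.

We must check that there are always enough positions to reserve. Let
$B=A-z$. The numbers $r(t)$ and $h(t)$ of private and shared positions
of level $t$ are determined by
\begin{equation}
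\hat r=1+B\hat r+z^2\hat g,\qquad
\hat h=K\hat h+z\hat r-z^2\hat g.
\label{e:rec}
\end{equation}
By induction on the level, the construction succeeds provided that the
solution of (\ref{e:rec}) has $h\ge0$. That solution is
\begin{equation}
\hat h=\frac{\hat F_k-\hat\gamma}{1-B},\qquad\text{where }
\hat\gamma=z^2\hat g\,W\succeq0.
\label{e:h}
\end{equation}

\begin{lemma}
\label{l:room}
For every integer $t$,
\begin{equation}
\sum_{u\le t}\gamma(u)\le\Nb(t-2)\le F_k(t).
\label{e:room}
\end{equation}
Consequently $h(t)\ge\sum_{u<t}\gamma(u)\ge0$.
\end{lemma}

\begin{IEEEproof}
The first inequality is admissibility. The generating function of
$F_k(t)-\Nb(t-2)$ is
\[ \frac{z(1-z-zA)}{(1-z)(1-K)}
=\frac{z}{1-z}\left(1+\frac{K-z-zA}{1-K}\right). \]
Its coefficients are nonnegative, because $U<k$ gives
$K-z-zA=\sum_{j=U+2}^kz^j$. Thus
$F_k(t)-\gamma(t)\ge\sum_{u<t}\gamma(u)\ge0$. The last claim follows
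from (\ref{e:h}), since $1/(1-B)\succeq1$.
\end{IEEEproof}

Put $m=\lceil k/U\rceil$. All our schedules obey the following rules.
For chunk $c$, every position has an {\em occupant}, which depends
only on $c\bmod m$. The occupant of a position of level $t\ge1$
receives the chunk in the slot that ends at time $cU+t$. Every private
position has its own {\em owner}, and the source owns the root. A
private position that is tied or has children is always occupied by
its owner, whose only task is to serve those children.

Such an owner respects both resource limits. It works for at most $U$
consecutive slots in every period of $U$ slots. Its child of rank $1$
has at most $m$ different occupants, and its other children are tied.
So it has at most $m+U-1$ neighbors. This is at most $k$, since
$U(k-U+1)-k=(U-1)(k-U)\ge0$.

It remains to find peers who serve the children of the shared
positions.

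\subsection{Case $P=\infty$}

Let $d$ be the least integer with $G(d)>0$. At each level
$t\ge d+U+4$, we turn one position that would have been shared into a
{\em spare} leaf, with no children. This leaves $r$ unchanged and
subtracts $z^{d+U+4}/((1-z)(1-K))$ from $\hat h$. The result is still
nonnegative, because Lemma \ref{l:room} and (\ref{e:W}) give
\[ \hat h\succeq\frac{z\hat\gamma}{1-z}
\succeq\frac{z^{d+3}W}{1-z}\succeq\frac{z^{d+U+4}}{(1-z)(1-K)}. \]

Create one peer for each private position other than the root and one
for each spare leaf. Each of these peers occupies its position for
every chunk. So all delays are finite, and the reserved positions give
$N(t+2)\ge G(t)$.

There are infinitely many spare peers and countably many shared
positions. We can therefore give the shared positions disjoint teams
of $m$ spare peers. Member $i$ of a team also occupies the team's
position for the chunks $c\equiv i\pmod m$, and serves its children.
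Duplicate receptions are ignored, and a transmission from a peer to
itself is omitted. A team member works for at most $k$ consecutive
slots in every $mU\ge k$, and it always serves the same $k$ occupants.
This proves Theorem \ref{th:attain} for $P=\infty$.

\subsection{Case $P<\infty$: reduction to a packing problem}

Now we use the tree of Section \ref{ss:tree}, without spare leaves. A
{\em truncation} is a finite set $\T$ of positions with three
properties:
\begin{itemize}
\item it contains the root and at least one other position;
\item it is closed under taking parents and siblings of lower rank;
\item it contains every reserved position of level less than $t^*$,
where $t^*$ is its largest level.
\end{itemize}
Its {\em size} is its number of positions other than the root. Let
$x_v$ be the number of children of $v$ in $\T$, and let $\Lambda$ be
the sum of $x_v$ over the shared positions of $\T$.

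Give each position of $\T$ other than the root a distinct peer as its
owner. The {\em pool} consists of the owners of the shared positions
and of the reserved leaves of $\T$. We have
\begin{equation}
|\text{pool}|\ge\Lambda+1.
\label{e:pool}
\end{equation}
Indeed, the shared and reserved positions of $\T$ are exactly the
$\Lambda$ children of shared positions and the rank-$1$ children of
private positions. There is one child of the latter kind for the root,
and one for each reserved position that is not a leaf of $\T$.

A {\em job} is a pair $(v,i)$, where $v$ is shared, $x_v\ge1$ and
$i\in\mathbb{Z}_m$. It consists in serving the children of $v$ in $\T$
for all chunks $c\equiv i\pmod m$. Its {\em length} is $x_v$, and it
takes $x_v$ consecutive slots modulo $mU$. An assignment of all jobs
to pool peers is {\em proper} if the jobs of each peer take disjoint
slots and have total length at most $k$.

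\begin{lemma}
\label{l:place}
If some truncation of size $P$ has a proper assignment, then the
conclusion of Theorem \ref{th:attain} holds.
\end{lemma}

\begin{IEEEproof}
Fix a residue $i$. Peers outside the pool occupy their own positions.
A pool peer {\em claims} each position $v$ for which it has the job
$(v,i)$. It also claims its own position if that position is reserved.
No position is claimed twice.

Each peer with a claim occupies one of its claimed positions of least
level. The other pool peers fill the remaining positions in any order.
This is a bijection between the peers and the positions other than the
root.

The peer with job $(v,i)$ occupies a level no later than that of $v$.
By induction on the level, it holds the chunk when the job begins.
Properness gives the capacity and neighbor limits for pool peers, and
Section \ref{ss:tree} gives them for all other nodes.

Every delay is at most $t^*$, so $N(t+2)=P\ge G(t)$ when $t+2\ge t^*$.
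When $t+2<t^*$, all $G(t)$ reserved positions of level at most $t+2$
lie in $\T$, and their owners have delay at most $t+2$.
\end{IEEEproof}

We will assign the jobs of a position $v$ by the following {\em arc
rule}. Cut the cycle $\mathbb{Z}_m$ into arcs, and take a team with as
many peers as the longest arc has elements. Give job $(v,i)$ to the
$j$th peer of the team if $i$ is the $j$th element of its arc. If all
arcs have at least $\ell$ elements, then successive jobs of a peer
start at least $\ell U$ slots apart.

\subsection{Case $P<\infty$ and $U\ge2$}

Let $\T$ consist of the root and the first $P$ other positions in
order of level, with ties broken arbitrarily. This is a truncation. By
(\ref{e:pool}), each shared position $v$ can be given $x_v$ pool peers
of its own.

Let $x=x_v\ge1$. Apply the arc rule with $y=\lceil m/x\rceil$ arcs
whose sizes differ by at most one. Each arc has at most $x$ elements,
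so $x$ peers suffice.

If $y=1$, each peer gets at most one job, of length $x\le k\le mU$. If
$y\ge2$, then
\[ m\ge(y-1)x+1\ge y(x+1)/2, \]
where the second inequality amounts to $(y-2)(x-1)\ge0$. Every arc
then has at least $\lfloor(x+1)/2\rfloor\ge x/2$ elements. Since
$U\ge2$, the jobs of a peer are disjoint. Moreover $x<m$ and
$m\le(k+1)/2$, so their total length is at most
\[ xy\le m+x-1\le2m-2<k. \]
The assignment is proper, and Lemma \ref{l:place} applies.

\subsection{Case $P<\infty$ and $U=1$}

Here almost all of the upload capacity is needed, and the truncation
must be chosen with care. We have $m=k$, $B=0$, $h=F_k-\gamma$ and
$\Nb=S_k$. Let $a_x$ be the number of shared positions of $\T$ with
$x_v=x$. Define the {\em balance}
\[ b(\T)=a_1-\sum_{x=2}^{k-1}(x-1)a_x. \]

\begin{lemma}
\label{l:pack}
If $U=1$ and $b(\T)\ge-1$, then $\T$ has a proper assignment.
\end{lemma}

\begin{IEEEproof}
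For a position with $x_v=k$, use $k$ peers with one job each. For a
position with $2\le x_v=x<k$, apply the arc rule with arcs of between
$x$ and $2x-1$ elements. Disjoint teams for all these positions
require at most
\[ ka_k+\sum_{x=2}^{k-1}(2x-1)a_x=\Lambda-b(\T)\le\Lambda+1 \]
peers, which the pool provides.

Only the jobs of length one remain. Each slot modulo $k$ is used by
exactly $\Lambda$ jobs in all. So the remaining jobs in that slot can
go to distinct pool peers that are idle in it. Finally, disjoint jobs
modulo $k$ have total length at most $k$.
\end{IEEEproof}

\begin{lemma}
\label{l:grow}
For $U=1$, the reserved positions can be chosen so that there are
truncations of every size $P\ge1$ with balance at least $-1$.
\end{lemma}

\begin{IEEEproof}
We drop the index $k$ from $F_k$ and $S_k$. The recurrence gives, for
every integer $t$,
\begin{equation}
F(t-1)\ge S(t-2)-S(t-k-2).
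\label{e:f1}
\end{equation}

{\em Choice of the reserved positions.} Call a position {\em middle}
if its rank lies in $\{2,\dots,k-1\}$. Level $t$ has
$\sum_{x=2}^{k-1}h(t-x)$ middle positions. We have $h\le F$, and
$h(t)\ge F(t)-S(t-2)$ by (\ref{e:room}). Using the recurrence, then
(\ref{e:f1}), then (\ref{e:room}), we obtain
\begin{align*}
h(t)-\sum_{x=2}^{k-1}h(t-x)&\ge F(t-1)+F(t-k)-S(t-2)\\
&\ge F(t-k)-S(t-k-2)\ge0.
\end{align*}
The numbers $h(t)$ do not depend on which positions are reserved. So
we may, and do, make every middle position shared.

{\em A sequence of balanced truncations.} For $t\ge0$, let $\T_t$
consist of all positions of level at most $t$ and the rank-$1$
positions of level $t+1$. A shared position of level $t$ has one child
in $\T_t$. A shared position of level $t-x$, where $x\ge1$, has
$\min\{x,k\}$. By (\ref{e:room}), $\gamma(t)+\gamma(t-1)\le S(t-2)$,
and hence
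\begin{align*}
b(\T_t)&=h(t)+h(t-1)-\sum_{x=2}^{k-1}(x-1)h(t-x)\\
&\ge F(t)-\sum_{x=2}^{k-1}(x-1)F(t-x)\\
&\qquad+F(t-1)-S(t-2).
\end{align*}
Comparing coefficients in $\hat F\cdot(1-K)/(1-z)=z/(1-z)$ shows that,
for $t\ge1$,
\[ F(t)=1+\sum_{x\ge2}(\min\{x,k\}-1)F(t-x). \]
So $F(t)-\sum_{x=2}^{k-1}(x-1)F(t-x)\ge S(t-k)$ for all $t\ge0$. With
(\ref{e:f1}), this gives
\[ b(\T_t)\ge S(t-k)-S(t-k-2)\ge0. \]

{\em The intermediate sizes.} The truncation $\T_0$ has size one. For
$t\ge1$, pass from $\T_{t-1}$ to $\T_t$ by adding one position at a
time, in this order:
\begin{enumerate}
\item the positions of level $t$ and rank $k$;
\item the rank-$1$ children of the positions of level $t$ that are now
present;
\item the middle positions of level $t$, each followed at once by its
rank-$1$ child.
\end{enumerate}
All reserved positions of level $t$ are present after step 1, before
level $t+1$ is entered. So every intermediate set is a truncation, and
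every size occurs.

If $k=2$, the balance is $a_1\ge0$. Let $k\ge3$. Steps 1 and 2 never
lower the balance, so it stays at least $b(\T_{t-1})\ge0$. In step 3,
adding a middle position lowers the balance by $1$ or $2$. Adding its
child raises the balance by $1$, because middle positions are shared.
Thus the balances after complete pairs of additions form a
nonincreasing sequence that ends at $b(\T_t)\ge0$. Halfway through a
pair, the balance is one less than at the end of that pair, so it is
at least $-1$.
\end{IEEEproof}

Lemmas \ref{l:place}, \ref{l:pack} and \ref{l:grow} settle this last
case, and Theorem \ref{th:attain} is proved.

\subsection{The size of the time shift}

The two slots in Theorem \ref{th:attain} cannot be replaced by zero.
Take $U=1$, $k=2$ and the four deadlines $2,2,3,3$. For $U=1$,
condition (\ref{e:adm}) reads
\begin{equation}
\sum_ug(u)F_k(t-u+1)\le S_k(t)\quad\text{for all }t\ge1.
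\label{e:one}
\end{equation}
It holds here, since $2F_2(t-1)+2F_2(t-2)\le S_2(t)$.

Suppose that two peers of a coded system have delay at most $2$. By
(\ref{e:M}), $M(2)\le2+O(1/n)$. So the values $J_2(p)$ of all other
peers sum to $O(1/n)$, and so do their values $J_1(p)$. At $u=3$,
apply (\ref{e:deg}) to these other peers, and (\ref{e:cap}) to the
source and the two early peers. Then (\ref{e:in}) gives
$M(3)\le3+O(1/n)$. Hence $N(3)\le3$, and the four deadlines cannot all
be met.

For arbitrary profiles and real $U$, the two theorems determine the
necessary shift up to a constant.

\begin{corollary}
\label{c:growth}
Let $1\le U<k$ be real, let $G$ be a nonzero profile, and put
$\Sigma=\sum_{t\ge1}G(t)/\Nb(t)$. A system with $N(t+\delta)\ge G(t)$
for all integers $t$ exists for some integer $\delta\ge0$ if and only
if $\Sigma<\infty$. In that case the least such $\delta$ is
\[ \max\{0,\log_{\phi_k}\Sigma\}+O(1), \]
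where the $O(1)$ term is bounded in terms of $U$ and $k$ only. This
holds both for forwarding and for coded systems.
\end{corollary}

\begin{IEEEproof}
If $N(t+\delta)\ge G(t)$ for all $t$, then
$\sum_tN(t)/\Nb(t)=\Omega(\phi_k^{-\delta}\Sigma)$. Corollary
\ref{c:kraft} gives the necessity of $\Sigma<\infty$ and the lower
bound on $\delta$.

Conversely, let $\Sigma<\infty$. For the profile $G(\cdot-\delta_0)$,
the left side of (\ref{e:one}) is $O(\phi_k^{t-\delta_0}\Sigma)$. This
profile is therefore admissible at capacity $1$ for some integer
$0\le\delta_0\le\max\{0,\log_{\phi_k}\Sigma\}+O(1)$. Theorem
\ref{th:attain} provides a forwarding system that accepts one chunk at
every integer time. Feed it chunk $c$ at time $\lceil cU\rceil$, and
omit the transmissions that belong to unused input times. The times
$\lceil cU\rceil$ are distinct, and each chunk waits less than one
slot. So $\delta=\delta_0+3$ suffices.
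\end{IEEEproof}

\section{Performance Evaluation}
\label{s:perfo}

Consider $U=2$ and $k=4$, the main example of \cite{bianchi}. The
weights $w_1,\dots,w_7$ are $0,0,1,2,3,6,12$. At $t=5$, Theorem
\ref{th:bound} reads
\[ N(5)+N(2)+2N(1)\le24. \]
The two-tree overlay of \cite{bianchi} has $N(5)=24$, so it must have
$N(2)=0$, although $\Nb(2)=3$. The single tree has $N(5)=19$, $N(2)=3$
and $N(1)=1$. Both overlays meet the inequality with equality.

Table \ref{t:ex} shows how guarantees to a few early peers lower the
later bounds. Its entries follow from (\ref{e:main}) and the
monotonicity of $N$. Serving six peers as early as possible lowers the
bound at $t=8$ from $176$ to $110$.

\begin{table}[ht]
\caption{Upper bounds on $N(t)$ for $U=2$ and $k=4$}
\label{t:ex}
\centering
\begin{tabular}{|l|r r r r r|}\hline
$t$ & 4 & 5 & 6 & 7 & 8\\ \hline
Fibonacci bound $\Nb(t)$ & 12 & 24 & 47 & 91 & 176\\ \hline
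given $N(1)=1$ & 11 & 21 & 41 & 79 & 152\\ \hline
given $N(u)=\Nb(u)$, $u=1,2,3$ & 11 & 19 & 32 & 58 & 110\\ \hline
\end{tabular}
\end{table}

Corollary \ref{c:growth} describes large networks with $U<k$. An
infinite network can sustain $N(t)=\Omega(\phi_k^t/t^{1+\varepsilon})$
for any fixed $\varepsilon>0$, but not $N(t)=\Omega(\phi_k^t/t)$. The
exponential rate $\phi_k$ of \cite{bianchi} is thus achievable,
whereas growth of order $\phi_k^t$ is not.

For fixed integers $U<k$ and a network of $P$ peers, take
$G(t)=\min\{P,\Nb(t)\}$. Then $\Sigma=\Theta(\log P)$. So the least
extra delay with which one system can follow the Fibonacci bound at
all deadlines, until every peer is served, is
$\log_{\phi_k}\log P+O(1)$ slots.

\section{Related work}
\label{s:related}

The closest work is that of Bianchi et al.\ \cite{bianchi,streamline}.
The forwarding model, the metric, the Fibonacci bound and the use of
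serial transmission over a periodic family of unbalanced trees all
come from there. Our packing problem is a version, for arbitrary
deadlines, of what they call tree intertwining. For one common
deadline, with $k$ a multiple of $U$, their overlays need no time
shift, and Theorem \ref{th:attain} does not improve on them.

Liu \cite{liu} derived the minimum delay without a neighbor limit and
proposed snowball streaming. Bonald et al.\ \cite{bonald} showed that
an epidemic scheme reaches the optimal delay up to an additive
constant. Jiang et al.\ \cite{jiang} minimized the worst user delay in
homogeneous networks under a fanout constraint, and Mathieu
\cite{mathieu} studied unequal upload capacities. These works concern
how fast each chunk spreads, or the delay of the whole network. We are
not aware of an earlier characterization of the worst-case delays that
individual peers can be guaranteed together.

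On network coding, Chiu et al.\ \cite{chiu} found no throughput
advantage in a star model of P2P networks. Emdin, Guerraoui and
Paramonov \cite{emdin} showed that coding can shorten a broadcast by a
factor of $3/2$ on a fixed graph with link capacities. In our setting
capacities belong to nodes and the overlay may be redesigned, and for
integers $U<k$ coding saves each peer at most two slots.

Several of our tools are classical. Fibonacci-type counts govern the
broadcast of one message in graphs of bounded degree \cite{bermond}.
Inequality (\ref{e:kraft}) has the form of Kraft's inequality for
letters of unequal cost \cite{karp}. It differs in that the sum runs
over all peers, including those that are never leaves. The idea of
letting a peer relay in only one of several trees, which we use for
$P=\infty$, is that of SplitStream \cite{splitstream}. Identity
(\ref{e:causal}) is an instance of the conservation law for directed
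information \cite{massey2}.

\section{Conclusions}
\label{s:conclu}

In a homogeneous chunk-based system with $U<k$, a peer that receives
every chunk early reduces the number of peers that can be served
later. We have accounted for this loss in a weighted form of the
Fibonacci bound, which remains valid under network coding with
chunk-size blocks and content-independent schedules. For integers
$U<k$, the weighted bound describes all achievable combinations of
peer delays to within two slots. For real $1\le U<k$, it determines
the achievable curves $N(t)$ up to a time shift that depends only on
$U$ and $k$. Some shift is unavoidable in Theorem \ref{th:attain}, and
we leave open whether one slot is always enough.

\end{document}
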